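\documentclass[11pt]{article}
\usepackage{amssymb,mathtools,amsthm,fullpage,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\epsg}{\epsilon_g}
\newcommand{\epsH}{\epsilon_H}
\newcommand{\epsf}{\epsilon_f}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{assump}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{An exponential lower bound for nonconvex minimization\\ with unreliable inexact gradients and no function values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Wright find approximate second-order points of a smooth nonconvex function from gradients with relative errors and inexact Hessians, without function values. Their analysis needs every answer of the oracle to be accurate. We ask what happens when each answer is accurate only with probability $p$, and show that the threshold for polynomial complexity is $p=1/2$.
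For $p\le1/2$, every randomized algorithm needs exponentially many gradient calls even to \emph{visit} a point with small gradient. For the first-order problem with tolerance $\epsg$, gradient Lipschitz constant $L$, and initial gap $\Delta$, the optimal dimension-free number of calls is $(1/p)^{\Theta(n)}$ when $n=L\Delta/\epsg^2$ is large. For $p>1/2$ it is $\Theta(n/(2p-1)^2)$, unless $p$ is exponentially close to $1/2$.
Exponential lower bounds persist when inexact Hessians and inexact function values are free and never fail, with an exponent that depends on their accuracy. The hard functions are explicit, and their dimension is proportional to the exponent.
\end{abstract}

\section{Introduction}

Let $f:\R^d\to\R$ have an $L$-Lipschitz gradient and an $M$-Lipschitz Hessian, and let $f(x_0)-\inf f\le\Delta$. An \emph{$(\epsg,\epsH)$-approximate second-order point} satisfies
\begin{equation}\label{eq:sosp}
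\|\nabla f(x)\|\le\epsg,\qquad \lambda_{\min}(\nabla^2f(x))\ge-\epsH .
\end{equation}
Li and Wright \cite{LW23} find such a point, up to a constant factor in the tolerances, in an expected $O(\Delta\max\{L\epsg^{-2},M^2\epsH^{-3}\})$ iterations. Their method never evaluates $f$, and it accepts gradients with relative error $1/3$. They handle random failures of the oracle by a union bound \cite[Section~2.3]{LW23}, which requires the failure probability of one call to be small compared with the reciprocal of the iteration count. We determine how far this requirement can be relaxed by any algorithm.

Suppose that each answer is accurate with probability $p$ and is otherwise arbitrary. If $p>1/2$, one can vote. If $p\le1/2$, the oracle can answer for $f$ and for a second function equally often, so an algorithm cannot be sure of its output. That observation says little about complexity, because it is compatible with a list of two candidates. Indeed, the literature on probabilistic models measures the time until a good iterate first occurs, whether or not it is recognized. With exact function values, this time is polynomial for every fixed $p>0$ \cite{GRVZ18}.

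Our main result, Theorem~\ref{thm:lower}, shows that without function values this time is exponential as soon as $p\le1/2$. For example, take $\epsH=\sqrt{M\epsg}\le L$ and $p=1/2$, and let the Hessian oracle never fail. Then every algorithm needs
\[
\exp\bigl(\Omega(\Delta\sqrt M\,\epsg^{-3/2})\bigr)
\]
gradient calls. At each point it is likely to query, the algorithm sees just two candidate gradients, one of which is accurate. The relative error tolerance lets us make exponentially many functions consistent with these candidates.

Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:upper} gives upper bounds. For the first-order problem without function values, they match its exponent when $p\le1/2$ and its order when $p$ exceeds $1/2$ by more than an exponentially small amount. They also match its exponent for the second-order problem with free, reliable Hessians, under the conditions of Corollary~\ref{cor:second}. Section~\ref{sec:compare} compares the results with earlier guarantees.

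\subsection{Prior Work}

\paragraph{Probabilistic models with function values.}
Bandeira, Scheinberg, and Vicente \cite{BSV14} proved convergence of trust-region methods whose models are accurate with probability at least $1/2$. Cartis and Scheinberg \cite{CS18} bounded expected hitting times for $p>1/2$, with a factor of order $(2p-1)^{-2}$. Both use exact function values, and there the threshold $1/2$ comes from the step-size rule: other update factors lower it \cite{GRVZ18}. When function values have error $\epsf$, related methods reach gradient norms of order $\sqrt{\epsf}$ \cite{BCS21,CBS24}. A negative curvature method with probabilistic oracles of orders zero to two is analyzed in \cite{BBD26}, and \cite{BCS26} is a recent survey. We know of no earlier superpolynomial lower bound on the hitting time for such oracles at a fixed $p>0$.

\paragraph{Lower bounds.}
Polynomial lower bounds are known for exact derivatives \cite{CDHS20} and for unbiased stochastic derivatives \cite{ACD20,CWZ26}. They hide a chain of coordinates that is revealed slowly. Our construction has no chain, and at $p\le1/2$ it reveals nothing until an exponentially unlikely event occurs. Biased derivative oracles are studied in \cite{SB26}.

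\paragraph{A minority of good answers.}
Returning a list of candidates is the standard remedy when most data are corrupted \cite{CSV17}. Closest to our question, Diakonikolas, Karmalkar, Park, and Tzamos \cite{DKPT23} efficiently compute a short list containing an approximate stationary point when most gradients are corrupted by \emph{oblivious} noise, whose law does not depend on the query point. Theorem~\ref{thm:lower} rules out such a list when failures may depend on the point and accurate answers have relative error.

\paragraph{Sources of the ideas.}
The hard function imitates Szilard's engine \cite{Szi29}, which extracts work from knowledge of a bit. Its use of small ripples to pin a variable is borrowed from models of wiggly energies \cite{ACJ96}. The change of measure in the proof is standard. The vote in Section~\ref{sec:vote} adapts a device of Nemirovski and Yudin \cite{NY83}, and Section~\ref{sec:hess} uses a surrogate with a similar Hessian, as in \cite{WMB23}.

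\subsection{Notation}

Norms are Euclidean for vectors and spectral for matrices. Logarithms are natural unless marked. The symbols $O$, $\Omega$, and $\Theta$ hide absolute constants. We write $C_\theta$ for a constant that depends only on a parameter $\theta$ and may change between occurrences.

\section{A lower bound for unreliable gradients}\label{sec:lower}

We state the model and the main theorem, derive its corollaries, and then give the construction and proof.

\subsection{Model and Assumptions}

\begin{assump}\label{as:f}
The gradient of $f$ is $L$-Lipschitz, its Hessian is $M$-Lipschitz, and $f(x_0)-\inf f\le\Delta$.
\end{assump}

As in \cite{LW23}, a vector $g$ or a symmetric matrix $H$ is \emph{accurate} at $x$ if, respectively,
\begin{equation}\label{eq:acc}
\|g-\nabla f(x)\|\le\tfrac13\max\{\epsg,\|g\|\},\qquad \|H-\nabla^2f(x)\|\le\tfrac29\epsH .
\end{equation}

\begin{assump}\label{as:o}
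Conditionally on the past, each call to the gradient or Hessian oracle returns an accurate answer with probability at least $p\in(0,1]$. A value oracle always returns a number within $\epsf\in[0,\infty]$ of $f(x)$.
\end{assump}

The case $\epsf=\infty$ means that function values are unavailable. An \emph{instance} is a function together with oracles satisfying these assumptions. Algorithms may be randomized, know all the parameters, and may query any points.

A \emph{solution} is a $(3\epsg,3\epsH)$-approximate second-order point. Let $T$ be the number of gradient calls up to and including the first one made at a solution. Calls to the other oracles are not charged. We define
\[
Q:=\sup_d\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \E T .
\]
An algorithm that outputs a list can append a gradient call at each listed point. Lower bounds on $T$ therefore apply to the number of calls plus the length of the list.

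The \emph{first-order problem} is the case $\epsH=M=\infty$. There the Hessian oracle and the Lipschitz condition on the Hessian are dropped, and a solution is a point with $\|\nabla f\|\le3\epsg$.

\subsection{Main result}

Define
\begin{equation}\label{eq:nu}
b:=\max\{1,\lfloor\log_2(1/p)\rfloor\},\qquad
\ell:=\min\Bigl\{L,\ \epsH,\ \frac{\sqrt{M\epsg}}{b^{1/4}}\Bigr\},\qquad
\nu:=\frac{\ell\,\min\{\Delta,\epsf\}}{\epsg^2}.
\end{equation}

\begin{theorem}\label{thm:lower}
For each $\theta\in(0,1/3]$ there is $c\in(0,1]$, depending only on $\theta$, with the following property. If $\nu\ge1/c$, there is a random instance of dimension at most $b\nu$ on which every algorithm satisfies:
\begin{enumerate}
\item[(i)] if $p\le1/2$, then $\Prob(T\le k)\le k\,p^{c\nu}$ for all $k\ge0$;
\item[(ii)] if $p>1/2$, then $\Prob(T\le k)\le1/2$ for all $k\le\min\{c\nu/(2p-1)^2,\ e^{c\nu}\}$.
\end{enumerate}
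The same bounds hold for the first gradient call at any point with $\|\nabla f\|\le3\epsg$. The Hessian oracle of the instance never fails. Its gradient oracle has no memory and, with probability at least $p$, returns $g$ with $\|g-\nabla f(x)\|\le\theta\|g\|$.
\end{theorem}

Thus replacing $1/3$ in \eqref{eq:acc} by a smaller positive constant does not remove the obstruction. In the corollaries we take $\theta=1/3$.

\begin{cor}[First-order problem]\label{cor:first}
Consider the first-order problem with $\epsf=\infty$, and let $n:=L\Delta/\epsg^2$ exceed a sufficiently large absolute constant. If $p\le1/2$, then $\log Q=\Theta(n\log(1/p))$. If $p>1/2$ and $n/(2p-1)^2\le e^{cn}$, then $Q=\Theta(n/(2p-1)^2)$.
\end{cor}

\begin{cor}[Second-order problem with reliable Hessians]\label{cor:second}
Let $p\le1/2$, $\epsf=\infty$, $M<\infty$, and $\epsH\le\min\{L,\sqrt{M\epsg}/b^{1/4}\}$. Suppose that $\Delta\epsH/\epsg^2$ exceeds a sufficiently large multiple of $\log(2+L\Delta/\epsg^2)$. Over instances whose Hessian oracle never fails,
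\[
\log Q=\Theta\Bigl(\frac{\Delta\epsH}{\epsg^2}\log\frac1p\Bigr).
\]
\end{cor}

\begin{cor}[Accuracy of function values]\label{cor:value}
Let $p\le1/2$. If in every dimension some algorithm has $\Prob(T\le k)\ge1/2$ on all instances, then
\[
\min\{\Delta,\epsf\}=O\Bigl(\frac{\epsg^2\log(2k)}{\min\{L,\epsH,\sqrt{M\epsg}\}}\Bigr).
\]
\end{cor}

\begin{proof}[Proof of the corollaries]
A bound $\Prob(T\le k)\le1/2$ implies $\E T\ge k/2$, which gives the lower bounds in the first two corollaries. The upper bounds are Propositions~\ref{prop:vote} and~\ref{prop:block} for the first, and Proposition~\ref{prop:hess} for the second. For the third, the instance built for $p=1/2$ is admissible for all smaller $p$. With $b=1$ in \eqref{eq:nu}, either $\nu<1/c$ or $1/2\le k2^{-c\nu}$.
\end{proof}

\begin{remark}
For the first-order problem with $\epsf=\infty$, the dimension in Theorem~\ref{thm:lower}(i) is optimal up to a factor $O(\log n)$. Gradient flow reaches a point with $\|\nabla f\|\le\epsg$ within distance $\Delta/\epsg$ of $x_0$. An $(\epsg/L)$-net of that ball, of size at most $(1+2n)^d$, therefore contains a solution.
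\end{remark}

\subsection{The hard functions}

The variables are a clock $t$ and $m$ rows of $b$ coordinates. Each coordinate has a hidden sign. The function appears to slope downward in $t$, yet it is periodic, so the height must be restored somewhere. We restore it only where the hidden signs of one row produce a large gradient in that row, whatever those signs are. The rows take turns in this role. In the remaining rows, a ripple of small height and large slope conceals the hidden signs within the relative error.

Fix $\theta\in(0,1/3]$, integers $m\ge200$ and $b\ge1$, and $N:=\lceil64+512/\theta\rceil$. Fix $C^\infty$ functions $r,w_0:[0,1]\to[0,1]$ such that
\begin{itemize}
\item $r=0$ on $[0,\frac13]$, $r=1$ on $[\frac23,1]$, and $0\le r'\le4$;
\item $w_0=1$ near $0$ and near $1$, $w_0=0$ on $[\frac13,\frac23]$, and $|w_0'|\le4$.
\end{itemize}
Define three smooth functions on $\R$ by
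\begin{align*}
S(\tau)&=r(\tau)-\tau\ \text{ on }[0,1], && && S(\tau+1)=S(\tau),\\
q(\tau)&=2r(\tau)-1\ \text{ on }[0,1], && q=1\ \text{ on }[1,m], && q(\tau+m)=-q(\tau),\\
w(\tau)&=w_0(\tau)\ \text{ on }[0,1], && w=1\ \text{ on }[1,m], && w(\tau+m)=w(\tau).
\end{align*}
For $s\in\{-1,0,1\}$, let
\begin{align}
\psi(\tau,y)&:=y-\frac{w(\tau)}{2N}\sin(2Ny),\nonumber\\
u_s(\tau,y)&:=q(\tau)\cos(2\psi)+\frac{w(\tau)}{16}\cos(Ny)+8s\sin\Bigl(\psi+\frac{\pi\tau}{2m}\Bigr).\label{eq:u}
\end{align}
For $\sigma\in\{-1,0,1\}^{m\times b}$ and $z=(t,x)\in\R\times\R^{m\times b}$, put $y_{li}:=\sqrt b\,x_{li}$ and
\begin{equation}\label{eq:f}
f_\sigma(z):=2S(t)+\frac1b\sum_{l=0}^{m-1}\sum_{i=1}^b u_{\sigma_{li}}(t-l,\,y_{li}).
\end{equation}

Write $t=\kappa m+j+t'$, where $\kappa$ is an integer, $j\in\{0,\dots,m-1\}$, and $t'\in[0,1)$. We call row $j=j(z)$ \emph{active} and the other rows \emph{frozen}. For a frozen row $l$, the functions $q$ and $w$ are constant near $t-l$, with $|q|=w=1$. In a frozen row we therefore have
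\begin{equation}\label{eq:frozen}
\partial_\tau\psi=0,\qquad \partial_y\psi=2\sin^2(Ny),\qquad \partial_\tau u_0=0 .
\end{equation}

For $s\in\{-1,1\}^b$, let $G(z,s):=\nabla f_{\sigma'}(z)$, where $\sigma'$ equals $s$ in row $j(z)$ and is zero elsewhere. These vectors will be the oracle's answers.

\begin{claim}[Regularity]\label{cl:reg}
We have $|f_\sigma|\le10m$. The gradient of $f_\sigma$ is $C_\theta$-Lipschitz, and its Hessian is $C_\theta\sqrt b$-Lipschitz.
\end{claim}
\begin{proof}
The first bound follows from $|S|\le1$ and $|u_s|\le9+\frac1{16}$. All partial derivatives of $u_s$ of order at most three are bounded by $C_\theta$. In a frozen row, $\tau$ enters only through $\pi\tau/(2m)$, so each $\tau$-derivative contributes a further factor $O(1/m)$. Hence the derivative of $f_\sigma$ of order $e\in\{2,3\}$ along a unit vector $(\alpha,v)$ has magnitude at most
\[
C_\theta\Bigl[1+\frac1b\sum_i\bigl(|\alpha|+\sqrt b|v_{ji}|\bigr)^e+\frac1b\sum_{l\ne j}\sum_i\Bigl(\frac{|\alpha|}m+\sqrt b|v_{li}|\Bigr)^e\Bigr]\le C_\theta\,b^{e/2-1},
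\]
where we used $\sum_{l,i}|v_{li}|^e\le1$. Polarization completes the proof.
\end{proof}

\begin{claim}[Every answer is large]\label{cl:large}
For all $z$ and all $s\in\{-1,1\}^b$, we have $\|G(z,s)\|\ge\frac12$.
\end{claim}
\begin{proof}
In the active row, $\tau=t-j=\kappa m+t'$ and $q'(\tau)=2(-1)^\kappa r'(t')$. Since $|\partial_\tau\psi|\le2/N$, differentiating \eqref{eq:u} gives
\[
\bigl|\partial_\tau u_{s_i}-q'(\tau)\cos(2\psi)\bigr|\le\frac4{16}+\frac{20}N+\frac{4\pi}m\le\frac12 .
\]
By \eqref{eq:frozen}, frozen rows contribute nothing to the $t$-component $G_t$ of $G(z,s)$. Therefore
\begin{equation}\label{eq:Gt}
G_t\le-\frac32+\frac{2r'(t')}b\sum_i\Bigl(1+(-1)^\kappa\cos\bigl(2\psi(\tau,y_{ji})\bigr)\Bigr).
\end{equation}
If $t'\notin[\frac13,\frac23]$, then $r'(t')=0$ and we are done.

Otherwise $w(\tau)=0$, so $\psi(\tau,y)=y$ for all $y$. Put
\[
a_i:=\cos(y_{ji}+\kappa\pi/2),\qquad \bar a:=\Bigl(\frac1b\sum_ia_i^2\Bigr)^{1/2}.
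\]
The $i$th summand in \eqref{eq:Gt} equals $2a_i^2$, so $G_t\le-\frac32+16\bar a^2$. This is at most $-\frac12$ if $\bar a\le\frac14$.

Suppose that $\bar a>\frac14$. In the active row,
\[
\partial_yu_{s_i}=-2q(\tau)\sin(2y_{ji})+8s_i\cos\Bigl(y_{ji}+\frac{\kappa\pi}2+\frac{\pi t'}{2m}\Bigr).
\]
Since $|\sin(2y_{ji})|\le2|a_i|$ and $|s_i|=1$, we get $|\partial_yu_{s_i}|\ge4|a_i|-4\pi/m$. The $x_{ji}$-component of $G$ is $b^{-1/2}\partial_yu_{s_i}$. By the triangle inequality, these components have norm at least $4\bar a-4\pi/m\ge\frac12$.
\end{proof}

Now let $\sigma\in\{-1,1\}^{m\times b}$, with $j$th row $\sigma_j$, and define
\[
Z_\sigma(z):=\frac{4\pi}{mb}\sum_{l\ne j(z)}\sum_{i=1}^b\sigma_{li}\cos\Bigl(\psi(t-l,y_{li})+\frac{\pi(t-l)}{2m}\Bigr).
\]
We say that $z$ is \emph{typical} for $\sigma$ if $|Z_\sigma(z)|\le\theta/4$.

\begin{claim}[Frozen signs are concealed]\label{cl:mask}
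If $z$ is typical for $\sigma$ and $G=G(z,\sigma_{j(z)})$, then
\[
\|\nabla f_\sigma(z)-G\|\le\theta\|G\|\qquad\text{and}\qquad\|\nabla f_\sigma(z)\|\ge\tfrac13 .
\]
\end{claim}
\begin{proof}
The difference $\nabla f_\sigma(z)-G$ comes only from the last term of \eqref{eq:u} in the frozen rows. By \eqref{eq:frozen}, its $t$-component is $Z_\sigma(z)$. Its $x_{li}$-component is zero for $l=j$, and for $l\ne j$ has magnitude at most $16b^{-1/2}|\sin(Ny_{li})|$. For $l\ne j$, the same component of $G$ has magnitude
\[
\frac1{\sqrt b}\Bigl|4q\sin(2\psi)\sin^2(Ny_{li})+\frac N{16}\sin(Ny_{li})\Bigr|
\ge\frac{N/16-4}{\sqrt b}|\sin(Ny_{li})|\ge\frac{32}{\theta\sqrt b}|\sin(Ny_{li})| .
\]
Thus $\|\nabla f_\sigma(z)-G\|\le\frac\theta2\|G\|+\frac\theta4$. Claim~\ref{cl:large} bounds this by $\theta\|G\|$ and then gives $\|\nabla f_\sigma(z)\|\ge(1-\theta)/2\ge\frac13$.
\end{proof}

\subsection{Bound on the hitting time}

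We use two standard facts.

\begin{fact}[Hoeffding's inequality]\label{fa:h}
For independent uniform signs $\sigma_i$, constants $c_i$, and $a>0$, we have $\Prob(|\sum_ic_i\sigma_i|>a)\le2\exp(-a^2/(2\sum_ic_i^2))$.
\end{fact}

\begin{fact}[Data processing]\label{fa:kl}
For probability laws $P,P_0$ and an event $A$, we have $P(A)\log(1/P_0(A))\le\mathrm{KL}(P\|P_0)+\log2$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The function.} Let $\lambda:=c_1\ell$, where $c_1\in(0,1]$ depends only on $\theta$. Set
\[
\rho:=\frac{10\epsg}\lambda,\qquad m:=\Bigl\lfloor\frac{c_1\nu}{2000}\Bigr\rfloor,\qquad F_\sigma(\rho z):=\lambda\rho^2f_\sigma(z),\qquad x_0:=0 .
\]
By Claim~\ref{cl:reg}, $\|\nabla^2F_\sigma\|\le C_\theta\lambda$, and $\nabla^2F_\sigma$ has Lipschitz constant at most $C_\theta\sqrt b\,\lambda^2/\epsg$. By \eqref{eq:nu}, we can choose $c_1$ so that these are at most $\min\{L,\frac29\epsH\}$ and $M$, respectively. Moreover,
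\[
|F_\sigma|\le1000\,m\epsg^2/\lambda\le\tfrac12\min\{\Delta,\epsf\}.
\]
So Assumption~\ref{as:f} holds, and the value and Hessian oracles may always answer zero. For $c$ small enough, $\nu\ge1/c$ ensures that $m\ge c_1\nu/4000$ and that $m$ exceeds any required constant depending on $\theta$. The dimension is $mb+1\le b\nu$. We draw $\sigma$ uniformly from $\{-1,1\}^{m\times b}$.

\emph{The gradient oracle.} At a query $\rho z$, the oracle draws a fresh $s\in\{-1,1\}^b$. If $p\le1/2$, then $s$ is uniform. If $p>1/2$, so that $b=1$, then $s=\sigma_{j(z)}$ with probability $p$ and $s=-\sigma_{j(z)}$ otherwise. In both cases $s=\sigma_{j(z)}$ with probability at least $p$, since $2^{-b}\ge p$ in the first case.

The oracle returns $10\epsg\,G(z,s)$ if $z$ is typical for $\sigma$, and the exact gradient otherwise. Since $\nabla F_\sigma(\rho z)=10\epsg\nabla f_\sigma(z)$, Claim~\ref{cl:mask} shows that this oracle has the stated accuracy. It also shows that $\|\nabla F_\sigma(\rho z)\|>3\epsg$ whenever $z$ is typical.

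Consider an \emph{ideal run}, in which the answer is $10\epsg\,G(z,s)$ at every query, typical or not. With the same random choices, the real and ideal runs make the same queries up to and including the first atypical one. Take $k$ to be an integer, and let $A$ be the event that one of the first $k$ gradient queries of the ideal run is atypical. It suffices to bound $\Prob(A)$.

For fixed $z$, the squared coefficients of $Z_\sigma(z)$ sum to at most $16\pi^2/(mb)$. Fact~\ref{fa:h} gives
\begin{equation}\label{eq:atyp}
\Prob_\sigma(z\text{ is atypical})\le2e^{-c_2mb},\qquad c_2:=\frac{\theta^2}{512\pi^2}.
\end{equation}

\emph{Part (i).} The ideal run is independent of $\sigma$, so $\Prob(A)\le2ke^{-c_2mb}$. Since $b\ge\frac12\log(1/p)$ and $m\ge c_1\nu/4000$, this is at most $kp^{c\nu}$ for $c$ small enough.

\emph{Part (ii).} Let $P$ be the joint law of $\sigma$, the algorithm's random choices, and the first $k$ signs $s$ in the ideal run. Let $P_0$ be the corresponding law when these signs are uniform. Under $P_0$ the queries are independent of $\sigma$, so \eqref{eq:atyp} gives $P_0(A)\le2ke^{-c_2m}$. By the chain rule,
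\[
\mathrm{KL}(P\|P_0)=k\bigl[p\log(2p)+(1-p)\log(2-2p)\bigr]\le k(2p-1)^2,
\]
where we used $\log a\le a-1$. Suppose that
\[
c_2m\ge8,\qquad k\le e^{c_2m/4},\qquad k(2p-1)^2\le c_2m/8 .
\]
Then $P_0(A)\le e^{-c_2m/2}$, and Fact~\ref{fa:kl} yields
\[
P(A)\le\frac{k(2p-1)^2+1}{c_2m/2}\le\frac12 .
\]
For $c$ small enough, the hypotheses of the theorem imply the three conditions.
\end{proof}

\section{Upper bounds}\label{sec:upper}

Throughout this section, Assumptions~\ref{as:f} and~\ref{as:o} hold. Define
\[
D:=\min\Bigl\{\frac{\epsg^2}L,\frac{\epsH^3}{M^2}\Bigr\},\qquad U:=\max\Bigl\{\frac{\epsg^2}L,\frac{L\epsH^2}{M^2}\Bigr\}.
\]
Thus $\Delta/D$ is the order of the iteration bound in \cite{LW23}. For the first-order problem, set $D=U=\epsg^2/L$, omit the Hessian calls, and replace each curvature step by a zero step.

\subsection{Voting when $p>1/2$}\label{sec:vote}

Let $\beta:=D/(200U)\le1/200$ and $K:=\lceil2\log(2/\beta)/(2p-1)^2\rceil$. Starting from $x_0$, repeat the following iteration.
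\begin{enumerate}
\item Call the gradient and Hessian oracles $K$ times each at the current point $x$.
\item Choose $v$ such that more than half of the answers $g$ satisfy $\|g-v\|\le\frac13\max\{\epsg,\|g\|\}$. Choose a symmetric $B$ within $\frac29\epsH$ of more than half of the answers $H$. Use zero if no such choice exists.
\item If $\|v\|>\epsg$, move by $-hv/\|v\|$, where $h:=\epsg/(9L)$. Otherwise move by $\pm(\epsH/M)e$, where $e$ is a unit eigenvector for $\lambda_{\min}(B)$ and the sign is a fair coin, as in \cite{LW23}.
\end{enumerate}
The steps have fixed lengths, so an occasional wrong vote does limited damage and no union bound over iterations is needed.

\begin{prop}\label{prop:vote}
If $p>1/2$, this method satisfies $\E T\le1+100K\Delta/D$.
\end{prop}
\begin{proof}
Fix an iterate $x$ that is not a solution, and let $\Gamma:=\|\nabla f(x)\|$. Call the iteration \emph{good} if more than half of the answers of each oracle are accurate. By the Azuma--Hoeffding inequality, this has conditional probability at least $1-2e^{-K(2p-1)^2/2}\ge1-\beta$.

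In a good iteration, $v$ and $B$ exist because the true derivatives qualify. Two majorities intersect, so $\|B-\nabla^2f(x)\|\le\frac49\epsH$, and some answer $g$ is within $\frac13\max\{\epsg,\|g\|\}$ of both $v$ and $\nabla f(x)$. If $\|g\|\ge\epsg$, the norms of these two vectors differ by a factor of at most two, and their angle is at most $2\arcsin\frac13$. If $\|g\|<\epsg$, their distance is at most $\frac23\epsg$. In either case,
\[
\|v\|\le\epsg\ \Longrightarrow\ \Gamma\le2\epsg,\qquad
\|v\|>\epsg\ \Longrightarrow\ \Gamma\ge\frac\epsg3\ \text{ and }\ \frac{\nabla f(x)^\top v}{\|v\|}\ge\frac23\Gamma .
\]
A good gradient step therefore decreases $f$ by at least $\frac23h\Gamma-\frac L2h^2\ge h\Gamma/2\ge D/54$.

At a good curvature step we have $\Gamma\le2\epsg$. Since $x$ is not a solution, $\lambda_{\min}(\nabla^2f(x))<-3\epsH$, and hence $e^\top\nabla^2f(x)e\le-2\epsH$. Averaging over the coin cancels the linear term, so the expected decrease is at least $(1-\frac16)\epsH^3/M^2\ge D/54$.

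In any iteration, the increase in $f$ averaged over the coin is at most $h\Gamma+U$. If $\Gamma>2\epsg$, a good iteration takes a gradient step, and the expected change is at most
\[
-(1-\beta)h\Gamma/2+\beta(h\Gamma+U)\le-h\Gamma/4+D/200\le-D/100 .
\]
If $\Gamma\le2\epsg$, then $h\Gamma\le\frac29U$, and the expected change is at most $-(1-\beta)D/54+\frac{11}9\beta U\le-D/100$.

Let $J$ be the index of the first iterate that is a solution. Summing gives $\frac D{100}\E\min\{J,k\}\le\Delta$ for every $k$, so $\E J\le100\Delta/D$. Finally, $T=KJ+1$.
\end{proof}

\subsection{Waiting for a run of accurate answers}

We use the iteration of \cite{LW23} with short curvature steps. If $\|g\|>\epsg$, it moves by $-g/L$. Otherwise, if $\lambda_{\min}(H)<-\epsH$, it moves by $2\epsH/M$ along a corresponding unit eigenvector, with a random sign. In the remaining case we let it stay in place.

\begin{fact}[{\cite[Section~2.1]{LW23}}]\label{fa:lw}
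Suppose that $g$ and $H$ are accurate at $x$, and that $x$ is not a $(\frac43\epsg,\frac43\epsH)$-approximate second-order point. Then the iteration moves to a new point $x^+$. A gradient step has $f(x^+)\le f(x)-\epsg^2/(6L)$. A curvature step has $f(x^+)\le f(x)-2\epsH^3/(9M^2)+\nabla f(x)^\top(x^+-x)$.
\end{fact}

\begin{prop}\label{prop:block}
Let $k:=1+\lfloor30\min\{\Delta,\epsf\}/D\rfloor$. For every $p>0$, some algorithm satisfies
\[
\E T\le(30\Delta/D+k)\,(2/p^2)^k .
\]
\end{prop}
\begin{proof}
Keep an anchor point, initially $x_0$, and repeatedly run a block of $k$ iterations from it. If $\epsf<\Delta$, move the anchor to the end of the block whenever the reported function value has fallen by at least $kD/6-2\epsf$. If $\epsf\ge\Delta$, never move the anchor. Each move decreases $f$ by at least $kD/6-4\epsf\ge kD/30$, so there are at most $30\Delta/(kD)$ moves.

With conditional probability at least $(p^2/2)^k$, all answers in a block are accurate and every coin makes the linear term in Fact~\ref{fa:lw} nonpositive. Such a block either calls the gradient oracle at a solution or decreases $f$ by at least $kD/6$. The second outcome moves the anchor if $\epsf<\Delta$, and is impossible if $\epsf\ge\Delta$. The expected number of blocks is thus at most $(30\Delta/(kD)+1)(2/p^2)^k$.
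\end{proof}

\subsection{Reliable Hessians}\label{sec:hess}

The next result shows that $\epsH$ must appear in the exponent of Theorem~\ref{thm:lower}. It bounds gradient calls only. Its number of Hessian calls is finite but exponential in $d$.

\begin{prop}\label{prop:hess}
Let $M,\epsH<\infty$, and suppose that the Hessian oracle never fails. For every $p>0$, some algorithm satisfies $\E T\le(K+1)p^{-K}$, where
\[
K=O\bigl(\Delta\epsH/\epsg^2+\log(2+L\Delta/\epsg^2)\bigr).
\]
\end{prop}
\begin{proof}
Put $\delta:=\epsH/2$ and $\Gamma_0:=\sqrt{2L\Delta}\ge\|\nabla f(x_0)\|$. Let $K$ be the least multiple of four with $K>14400\,\delta\Delta/\epsg^2$ and $(2/3)^{K/2}\Gamma_0\le\epsg/3$. Choose $R>0$ with $\delta R^2/2-\epsg R>\Delta$.

Query the Hessian on an $\epsH/(36M)$-net of the ball of radius $(K+1)R$ about $x_0$. Choose any $\tilde f$ with $M$-Lipschitz Hessian for which all the answers are accurate; $f$ itself is one such function. Then $\|\nabla^2f-\nabla^2\tilde f\|\le\frac49\epsH+\frac1{18}\epsH=\delta$ on the ball.

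A \emph{trial} generates $x_1,\dots,x_K$ from $x_0$ and calls the gradient oracle once at each of these $K+1$ points. Given the answer $g_k$ at $x_k$, define
\[
\rho_k:=\tfrac13\max\{\Gamma_k,\tfrac43\epsg\},\qquad
\phi_k(s):=\tilde f(x_k+s)-\tilde f(x_k)+\bigl(\tfrac89g_k-\nabla\tilde f(x_k)\bigr)^\top s .
\]
Set $x_{k+1}:=x_k+s_k$, where the following minimizations are over $\|s\|\le R$.
\begin{itemize}
\item[(a)] If $\Gamma_k>\frac43\epsg$, then $s_k$ minimizes $\phi_k(s)+\rho_k\|s\|+\delta\|s\|^2$, and $\Gamma_{k+1}:=2\rho_k+3\delta\|s_k\|$.
\item[(b)] Otherwise $s_k$ minimizes $\phi_k(s)+\frac32\delta\|s\|^2$, and $\Gamma_{k+1}:=\rho_k+4\delta\|s_k\|$.
\end{itemize}
The algorithm repeats trials. It suffices to show that a trial visits a solution whenever $g_0,\dots,g_{K-1}$ are accurate. Suppose that such a trial does not. We show by induction that $\|\nabla f(x_k)\|\le\Gamma_k$ and $f(x_k)\le f(x_0)$.

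If $\|g_k\|\ge\epsg$, squaring \eqref{eq:acc} and rearranging gives $\|\frac89g_k-\nabla f(x_k)\|\le\frac13\|\nabla f(x_k)\|$. Otherwise this distance is at most $\frac49\epsg$. In both cases it is at most $\rho_k$, so for $\|s\|\le R$,
\begin{align}
f(x_k+s)-f(x_k)&\le\phi_k(s)+\rho_k\|s\|+\tfrac\delta2\|s\|^2,\label{eq:m1}\\
\|\nabla f(x_k+s)-\nabla\phi_k(s)\|&\le\rho_k+\delta\|s\|.\label{eq:m2}
\end{align}
Both subproblems have optimal value at most zero. By \eqref{eq:m1}, the change in $f$ is at most $-\frac\delta2\|s_k\|^2$ in case (a), and at most $\frac49\epsg\|s_k\|-\delta\|s_k\|^2$ in case (b). It is also at least $-\Delta$, so $\|s_k\|<R$. First-order optimality of $s_k$ and \eqref{eq:m2} now give $\|\nabla f(x_{k+1})\|\le\Gamma_{k+1}$.

In case (b), second-order optimality gives $\nabla^2f(x_{k+1})\succeq-4\delta I=-2\epsH I$. Since $x_{k+1}$ is not a solution, $\Gamma_{k+1}>3\epsg$. Thus $\delta\|s_k\|>\frac{23}{36}\epsg$ and $\rho_k=\frac49\epsg\le\frac34\delta\|s_k\|$. In both cases, therefore,
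\[
f(x_{k+1})\le f(x_k)-\tfrac\delta4\|s_k\|^2,\qquad
\Gamma_{k+1}\le\tfrac23\Gamma_k+5\delta\|s_k\|,\qquad
\max\{\Gamma_k,\Gamma_{k+1}\}>\tfrac43\epsg .
\]
This completes the induction. The first two inequalities and Cauchy--Schwarz give
\[
\sum_{k=0}^K\max\bigl\{\Gamma_k-(2/3)^k\Gamma_0,\,0\bigr\}\le15\delta\sum_{k<K}\|s_k\|\le30\sqrt{K\delta\Delta}.
\]
By the third inequality, at least $K/4$ of the terms with $k\ge K/2$ exceed $\epsg$. Hence $K\le14400\,\delta\Delta/\epsg^2$, a contradiction.
\end{proof}

\section{Comparison with previous results}\label{sec:compare}

The guarantee of \cite{LW23} allows a failure probability per call that is inversely proportional to the iteration bound. Proposition~\ref{prop:vote} allows any fixed failure probability below $1/2$, for the hitting time and with larger constants in the tolerances. It preserves their bound up to a factor $O(\log(2U/D))$, which is constant for the first-order problem. Theorem~\ref{thm:lower} shows that no method in their oracle model has a polynomial guarantee at failure probability $1/2$.

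The threshold $1/2$ and the factor $(2p-1)^{-2}$ also occur in \cite{CS18}. With exact function values both can be avoided, as \cite{GRVZ18} and the case $\epsf=0$ of Proposition~\ref{prop:block} show. Corollary~\ref{cor:first} shows that both are intrinsic once function values are removed.

One reason given in \cite{LW23} for avoiding function values is the high precision that line-search and trust-region methods demand of them. When $p\le1/2$, that precision is necessary. Consider the first-order problem with $L$, $\Delta$, and $p\le1/2$ fixed and $\epsg\to0$. By Corollary~\ref{cor:value} and Proposition~\ref{prop:block}, $Q$ is polynomial in $1/\epsg$ if and only if $\epsf$ is at most a constant multiple of $\epsg^2\log(1/\epsg)$. So for $p\le1/2$, no polynomial algorithm can improve on the noise floor $\sqrt{\epsf}$ familiar from \cite{BCS21,CBS24} by more than the square root of a logarithm. For the second-order problem with $\epsH=\sqrt{M\epsg}\le L$, Corollary~\ref{cor:value} requires $\epsf$ to be of order at most $\epsg^{3/2}\log(1/\epsg)$.

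\section{Conclusion}

Without function values and with relative gradient errors, polynomial complexity requires accurate gradients to be in the majority. For the first-order problem with $p\le1/2$, waiting for an unbroken run of accurate answers is optimal up to a constant factor in the exponent.

Three questions remain open. Our construction needs a positive relative tolerance, and it does not cover oracles whose accurate answers are exact. Our functions are periodic, so the lower bound does not cover functions with compact level sets. Finally, when the Hessian oracle also fails with probability at least $1/2$, the exponents in Theorem~\ref{thm:lower} and Proposition~\ref{prop:block} need not match.

\end{document}
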